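# Cutting Plane Methods with Unreliable Cuts: Independent Runs Nearly Attain the Best Exponent in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convex subset of $[-1,1]^n$ that contains a cube of half-side $2^{-L}$ is to be found from cuts, each of which is invalid with probability at most $q\le 1/2$. Repeating an ordinary cutting plane method until some run receives only valid cuts takes $O(nL\,2^{4qnL})$ oracle calls. We show that this exponent is nearly the best possible. There is an explicit function $\Phi(q)$, equal to $q^{-o(1)}$ as $q\to0$, such that for $n\ge\Phi/q$ and $L\ge\Phi$ every randomized algorithm with success probability $1/2$ must visit $2^{qnL/\Phi-1}$ points in the worst case. This holds even if the algorithm is told the exact distribution of the cut at each point. It also holds when the cuts are the directions of bounded unbiased subgradient estimates whose lengths are not revealed. In the same range we determine, up to a factor $O(\Phi)$ in the exponent, how much of a distribution with bounded density can be retained if the retained part must have a point of halfspace depth $q$.

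**Key Words:** Cutting Plane Methods, Stochastic Programming, Oracle Complexity, Noisy Binary Search, Moment Bodies, Halfspace Depth

## 1 Introduction

The subject of this paper is the convex feasibility problem

$$\text{find } x\in\mathcal C\subseteq\mathcal B\equiv[-1,1]^n,$$

where $\mathcal C$ is an unknown closed convex set containing a translate of $[-2^{-L},2^{-L}]^n$. At a point $x\notin\mathcal C$ an oracle returns a vector $a\neq0$, called a cut, and asserts that

$$a^Tz\ge a^Tx\quad\text{for all } z\in\mathcal C. \tag{1}$$

The assertion is false with probability at most $q$.

Such cuts arise when subgradients are estimated by sampling and $\mathcal C$ is the set of near-optimal solutions of a stochastic program. Mehrotra [11] uses sampled cuts in a variant of Vaidya's volumetric center method [16]. He bounds the probability that one cut removes part of $\mathcal C$, and multiplies the survival probabilities over the iterations [11, Lemma 23, Corollary 24]. For processors that are expensive to connect, he proposes to accept less reliable cuts and to compensate with independent runs [11, Remark 3].

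This proposal looks wasteful. A single bad cut can ruin a run, and the next run discards everything that was learned. One could instead compare many cuts at the same point, backtrack, or let the runs share their cuts. We ask how much can be gained by all such devices together.

### 1.1 Background Review

With exact cuts, $\Theta(nL)$ calls are necessary and sufficient for large $L$ (Nemirovski and Yudin [12]). For $n=1$ our problem is noisy binary search, and independent runs are then a very poor strategy: $O(L)$ calls suffice for every fixed $q<1/2$ (Burnashev and Zigangirov [3]). Rivest et al. [15] treat a bounded number of lies.

In higher dimension, Paes Leme, Podimata and Schneider [13] give corruption-robust algorithms for contextual search. There the normal of the cut is known before the query is chosen. Cai et al. [4] bound the regret in online inverse optimization in terms of the total size of the corruptions.

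The closest work that we know in the literature is by Alon, Moran and Moran [1]. They learn a ranking from counterexamples, some of them false, by querying the centroid of a log-concave weight. In their upper and lower bounds each lie costs a number of queries proportional to the dimension. Bounds of this form do not determine the complexity when the frequency of lies is well above the reciprocal of the dimension, which is the case studied here. Other recent lower bounds for feasibility restrict the information in an answer (Basu, Kerger and Molinaro [2]) or the memory of the algorithm (Yu and Blanchard [17]). We restrict neither.

Our construction draws on several known ideas. Polynomials in one variable with prescribed mean and signs underlie the Chebyshev–Markov–Stieltjes inequalities [9]. Polynomial embeddings in several variables were used by Kalai and Wigderson [8] to construct neighborly manifolds. Lemma 4 is Lewis's change of density [10], and Lemma 3 is an elementary inequality of the type studied by Carbery and Wright [5]. Comparison with an oracle that does not know the solution is standard in statistical query lower bounds [6].

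### 1.2 Contributions of this paper

For $0<q\le1/2$ put

$$\ell\equiv\log(8/q),\qquad \Phi\equiv\Phi(q)\equiv2^{15\sqrt{\ell\log\ell}}. \tag{2}$$

Thus $\Phi=q^{-o(1)}$ as $q\to0$. Our lower bounds assume that

$$0<q\le 1/2,\qquad n\ge\Phi/q,\qquad L\ge\Phi. \tag{3}$$

Let $T(n,L,q)$ be the number of calls needed to find a point of $\mathcal C$ with probability $1/2$. We prove that under (3)

$$\frac{qnL}{\Phi}-1\;\le\;\log T(n,L,q)\;\le\;6qnL. \tag{4}$$

The upper bound is the easy one, and it is attained by independent runs. Hence $\log T=q^{1+o(1)}nL$ in this range, and no method of combining cuts improves the exponent by a fixed power of $q$. For any fixed $q>0$ and large $n$ and $L$, the problem costs at least a fixed power of exhaustive search over a grid of $2^{nL}$ points.

The lower bound counts only distinct query points, so repeated sampling at one point is free. It persists for cuts obtained by normalizing bounded unbiased subgradient estimates. The construction also gives nearly matching bounds for a version of the centerpoint theorem in which part of the distribution may be discarded.

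These results are asymptotic. The constant in (2) is large, and we do not determine whether $\Phi$ can be replaced by a constant.

### 1.3 Organization of this paper

Section 2 defines the model and analyzes independent runs. Section 3 contains the main construction. It gives a family of sets $\mathcal C$ and, at each point $x$, one random cut that is reliable for all but an exponentially small part of the family. Section 4 derives the lower bounds, and Section 5 treats centerpoints.

### 1.4 Notation

Logarithms are to base 2. The Euclidean norm is $\|\cdot\|$, and $e_i$ is the $i$th unit vector. The number $L$ is a positive integer, and $\delta\equiv2^{-L}$. A cut $a$ at $x$ is *valid* if (1) holds. It is *strictly valid* if $a^Tz>a^Tx$ for all $z\in\mathcal C$. A strictly valid cut can exist only if $x\notin\mathcal C$.

## 2 Convex Feasibility with Unreliable Cuts

### 2.1 Problem Definition

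An algorithm knows $n$, $L$ and $q$, and queries points of $\mathbb R^n$ adaptively. It may use randomization and unlimited computation. It *succeeds* if one of its queries lies in $\mathcal C$. A final output counts as a query. An instance consists of a set and an oracle satisfying the following assumptions.

**A1.** The set $\mathcal C\subseteq\mathcal B$ is closed and convex, and it contains a translate of $[-\delta,\delta]^n$.

**A2.** At each query $x\notin\mathcal C$ the oracle returns a cut that is valid with probability at least $1-q$, conditionally on the past.

We define $T(n,L,q)$ as the least number of queries with which some algorithm succeeds with probability at least $1/2$ on every instance.

The guarantee used in [11] is weaker than A2. It concerns a cut that has been backed off from $x$, and it applies only while the current polytope contains $\mathcal C$. A lower bound under A2 therefore also applies to algorithms that rely only on that guarantee.

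### 2.2 Independent Runs

We use Grünbaum's theorem [7]: a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Note that $(1-1/e)^2<0.4$.

**Proposition 1** *For $q\le1/2$ we have $T(n,L,q)\le4nL\,2^{4qnL}$.*

**Proof.** A run starts with $\mathcal B$ and performs $2nL$ iterations. Each iteration queries the centroid of the current body and intersects the body with the returned halfspace. If a run received $2nL$ valid cuts, the final body would contain $\mathcal C$ and have volume less than $2^{-nL}\operatorname{vol}(\mathcal B)$. This contradicts A1.

A run can therefore fail only by receiving an invalid cut. Whatever happened in earlier runs, it succeeds with probability at least $(1-q)^{2nL}\ge2^{-4qnL}$. The probability that $\lceil2^{4qnL}\rceil$ runs all fail is at most $1/e$. □

A run of the volumetric center method [11, 16] uses $O(n(L+\log n))$ cuts and polynomially many arithmetic operations. For $L\ge\log n$ it gives the same exponent up to a constant factor.

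## 3 Cuts That Are Reliable for Almost Every Target

Our targets are small cubes centered on a product of polynomial surfaces. There are two kinds of query points. If some block of $x$ lies well inside the convex hull of its surface, we find a random cut that rarely excludes any given target. Otherwise every block of $x$ is near the boundary of the hull or outside it. Then a single cut is valid for almost all targets.

### 3.1 Properties of the Moment Body

Fix integers $k\ge1$, $h\ge2$ and $r\ge1$. Let $\Pi_j$ be the space of real polynomials in $k$ variables that have degree at most $j$ in each variable. Put

$$d\equiv2r(h-1),\qquad N\equiv\dim\Pi_{h-1}=h^k,\qquad D\equiv\dim\Pi_d=(d+1)^k.$$

Let $J\equiv[-1/2,1/2]^k$. Let $\gamma:J\to[-1/2,1/2]^{D-1}$ list the nonconstant monomials of $\Pi_d$. The *moment body* is the compact set $\mathcal M\equiv\operatorname{conv}\gamma(J)$.

Write $p\in\Pi_d$ as $p(t)=p(0)+a(p)^T\gamma(t)$. For $y\in\mathbb R^{D-1}$ define the linear functional $\Lambda_y(p)\equiv p(0)+a(p)^Ty$. Then

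$$a(p)^T(\gamma(t)-y)=p(t)-\Lambda_y(p). \tag{5}$$

For $\eta>0$ we call $y$ *$\eta$-interior* if $y+[-\eta,\eta]^{D-1}\subseteq\mathcal M$.

**Proposition 2** *(i) If $y$ is $\eta$-interior and $g\in\Pi_d$ is nonnegative on $J$, then $\eta\|a(g)\|_1\le\Lambda_y(g)$.*

*(ii) If $y$ is not $\eta$-interior, there is a vector $a$ with $\|a\|_1=1$ such that $a^T(\gamma(t)-y)+\eta\ge0$ for all $t\in J$.*

**Proof.** (i) The point $y'=y-\eta\operatorname{sign}(a(g))$ lies in $\mathcal M$. Hence $0\le\Lambda_{y'}(g)=\Lambda_y(g)-\eta\|a(g)\|_1$.

(ii) Some $y'$ with $\|y'-y\|_\infty\le\eta$ lies outside $\mathcal M$. Separation gives $a$ with $\|a\|_1=1$ and $a^T\gamma(t)\ge a^Ty'\ge a^Ty-\eta$ for all $t\in J$. □

The next lemma limits how much of the surface can lie near a hyperplane.

**Lemma 3** *Let $g\in\Pi_d$, and let $M>0$ be the largest absolute value of its coefficients. If $t$ is uniform on $J$ and $0<\theta\le1/2$, then*

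$$\operatorname{Prob}\big(|g(t)|<\theta^{kd}M\big)\le6kd\,\theta .$$

**Proof.** First let $k=1$, and write $g(t)=c\prod_j(t-\zeta_j)$ with at most $d$ complex roots. We have $M\le|c|\prod_j(1+|\zeta_j|)$. If $|g(t)|<\theta^dM$, then some $j$ satisfies

$$|t-\zeta_j|<\theta(1+|\zeta_j|)\le\theta\,(3/2+|t-\zeta_j|).$$

This gives $|t-\zeta_j|<3\theta$. The set of such $t$ has length at most $6d\theta$.

For $k>1$ write $g=\sum_jg_j(t_1,\dots,t_{k-1})\,t_k^j$, and choose $g_j$ having a coefficient of absolute value $M$. By induction, $|g_j|\ge\theta^{(k-1)d}M$ outside an event of probability at most $6(k-1)d\theta$. Outside that event, apply the case $k=1$ to the variable $t_k$. □

### 3.2 Cuts at an Interior Point

In this subsection $y$ is $\eta$-interior and $\Lambda\equiv\Lambda_y$. By Carathéodory's theorem there are points $t^1,\dots,t^D\in J$ and weights $w_i\ge0$ with sum one such that

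$$\Lambda(p)=\sum_{i=1}^Dw_i\,p(t^i)\quad\text{for all }p\in\Pi_d. \tag{6}$$

We have no control over the positions or the weights of these points. The following choice of basis makes such control unnecessary.

**Lemma 4** *There is a basis $F=(f_1,\dots,f_N)^T$ of $\Pi_{h-1}$ such that*

$$\Lambda(\|F\|^{2r})=1,\qquad\Lambda(\|F\|^{2r-2}FF^T)=\frac1NI, \tag{7}$$

*and $\|F(t)\|^2\ge1/N$ for all $t\in J$.*

**Proof.** All the polynomials in (7) belong to $\Pi_d$. By (6), $f\mapsto\Lambda(f^{2r})^{1/(2r)}$ is a seminorm on $\Pi_{h-1}$. It is positive on nonzero constants, and by Proposition 2(i) it is positive on nonconstant polynomials. It is therefore a norm, and the $N$-tuples $F$ with $\Lambda(\|F\|^{2r})\le1$ form a compact set.

Choose $F$ in this set to maximize the absolute determinant of its coefficient matrix. Then $F$ is a basis and $\Lambda(\|F\|^{2r})=1$. For an invertible matrix $S$, comparison of $F$ with the normalized tuple $SF$ gives

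$$|\det S|^{2r/N}\le\Lambda(\|SF\|^{2r}).$$

Equality holds at $S=I$, so the derivatives of the two sides agree there. This is the second identity in (7).

Write the constant polynomial as $1=v^TF$. By (7), (6) and Jensen's inequality,

$$\|v\|^2/N=\Lambda(\|F\|^{2r-2})\le1.$$

Hence $1=(v^TF(t))^2\le N\|F(t)\|^2$. □

We now construct a random polynomial that has nonpositive mean under $\Lambda$, but is likely to be positive at any prescribed point.

**Lemma 5** *There is a random polynomial $p\in\Pi_d$, taking at most $D$ values, that always satisfies $\Lambda(p)\le0$ and $\|a(p)\|_1\le2/\eta$, and for which*

$$\operatorname{Prob}\left(p(t)<\frac1{4DN^r}\right)\le\varepsilon\equiv\frac{2(4D)^{1/r}}N\quad\text{for every }t\in J. \tag{8}$$

**Proof.** Take $F$ from Lemma 4. Put $\lambda_i\equiv w_i\|F(t^i)\|^{2r}$ and $u_i\equiv F(t^i)/\|F(t^i)\|$. Then (7) reads

$$\sum_i\lambda_i=1,\qquad\sum_i\lambda_iu_iu_i^T=\frac1NI. \tag{9}$$

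The indices with $\lambda_i\ge1/(2D)$ have total weight at least $1/2$. Choose one of them with probability proportional to $\lambda_i$, and let

$$p\equiv\frac{\|F\|^{2r}}{2D}-(u_i^TF)^{2r}. \tag{10}$$

The $i$th term of (6) alone shows that $\Lambda((u_i^TF)^{2r})\ge\lambda_i$. Hence $\Lambda(p)\le1/(2D)-\lambda_i\le0$. Also, (10) is a difference of two nonnegative polynomials, on each of which $\Lambda$ is at most one. Proposition 2(i) then gives $\|a(p)\|_1\le2/\eta$.

Fix $t\in J$ and let $u\equiv F(t)/\|F(t)\|$. By (9), $E[(u_i^Tu)^2]\le2/N$. By Markov's inequality, the event $(u_i^Tu)^2>(4D)^{-1/r}$ has probability at most $\varepsilon$. Outside this event,

$$p(t)=\|F(t)\|^{2r}\left(\frac1{2D}-(u_i^Tu)^{2r}\right)\ge\frac{\|F(t)\|^{2r}}{4D}\ge\frac1{4DN^r}.\qquad\square$$

### 3.3 Cuts at an Arbitrary Point

Assume that $n\ge D$, and put $m\equiv\lfloor n/D\rfloor\ge n/(2D)$. For $\mathbf t=(t_1,\dots,t_m)\in J^m$ define

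$$z(\mathbf t)\equiv(\gamma(t_1),\dots,\gamma(t_m),0,\dots,0)\in\mathbb R^n,\qquad\mathcal C_{\mathbf t}\equiv z(\mathbf t)+[-\delta,\delta]^n.$$

Each $\mathcal C_{\mathbf t}$ satisfies A1. We give $J^m$ the uniform probability measure.

**Theorem 6** *Suppose that $n\ge D$ and*

$$L\ge L_0\equiv2kd\log(24kd)+2\log(36D^2N^r).$$

*For every $x\in\mathbb R^n$ there are a finitely supported distribution $\mathcal D_x$ on nonzero vectors, and a set $\mathcal E_x\subseteq J^m$ of measure at most $2^{-nL/(8kdD)}$, with the following property. For every $\mathbf t\notin\mathcal E_x$, a cut at $x$ drawn from $\mathcal D_x$ is strictly valid for $\mathcal C_{\mathbf t}$ with probability at least $1-\varepsilon$.*

**Proof.** Put $\eta\equiv9DN^r\delta$. Let $y_1,\dots,y_m\in\mathbb R^{D-1}$ be the first $m$ blocks of $x$.

*Case 1: some $y_b$ is $\eta$-interior.* Draw $p$ from Lemma 5 for $y_b$. Let $a$ equal $a(p)$ in block $b$ and zero elsewhere. Fix any $\mathbf t$. By (5) and (8), with probability at least $1-\varepsilon$ all $z\in\mathcal C_{\mathbf t}$ satisfy

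$$a^T(z-x)\ge p(t_b)-\delta\|a\|_1\ge\frac1{4DN^r}-\frac2{9DN^r}>0.$$

An outcome with $a=0$ cannot satisfy this inequality, so we may replace it by any nonzero vector. We take $\mathcal E_x=\emptyset$.

*Case 2: no $y_b$ is $\eta$-interior.* Proposition 2(ii) gives vectors $a_b$ with $\|a_b\|_1=1$ such that

$$g_b(t)\equiv a_b^T(\gamma(t)-y_b)+\eta\ge0\quad\text{on }J.$$

Let $\mathcal D_x$ be the point mass at $a=(a_1,\dots,a_m,0,\dots,0)$, and let

$$\mathcal E_x\equiv\Big\{\mathbf t\;\Big|\;\sum_bg_b(t_b)<2m\eta\Big\}.$$

For $\mathbf t\notin\mathcal E_x$ and $z\in\mathcal C_{\mathbf t}$ we have

$$a^T(z-x)\ge\sum_bg_b(t_b)-m\eta-m\delta\ge m(\eta-\delta)>0.$$

It remains to bound the measure of $\mathcal E_x$. Put $\theta\equiv(4D\eta)^{1/(kd)}$. By the definitions of $\eta$ and $L_0$,

$$24kd\,\theta=2^{(L_0/2-L)/(kd)}\le2^{-L/(2kd)}.$$

In particular $\theta\le1/2$. Each $g_b$ has a coefficient of absolute value at least $1/D$, so Lemma 3 gives $\operatorname{Prob}(g_b(t_b)<4\eta)\le6kd\theta$. These $m$ events are independent. Since the $g_b$ are nonnegative, more than half of the events occur when $\mathbf t\in\mathcal E_x$. The measure of $\mathcal E_x$ is therefore at most

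$$2^m(6kd\theta)^{m/2}=(24kd\theta)^{m/2}\le2^{-mL/(4kd)}\le2^{-nL/(8kdD)}.\qquad\square$$

Every choice in this construction is made from a nonempty semialgebraic family. We may therefore take $\mathcal D_x$ and $\mathcal E_x$ to depend semialgebraically, and hence measurably, on $x$.

### 3.4 Choice of Parameters

The error probability in Theorem 6 is about $1/N$, and the coefficient of $nL$ in the exponent is about $1/(kdD)$. For the moment curve, which is the case $k=1$, the degree $d$ is at least $N$. The coefficient is then only about the square of the error probability. Using more variables lowers $d$ but raises $D/N$. We now balance these two effects.

**Corollary 7** *Under (3), the parameters can be chosen so that Theorem 6 applies, $\varepsilon\le q/2$, and every $\mathcal E_x$ has measure at most $2^{-qnL/\Phi}$.*

**Proof.** We have $\ell\ge4$. Put $s\equiv\sqrt{\ell\log\ell}$, so that $\sqrt8\le s\le\ell/\sqrt2$ and $\ell\le2^s$. Choose

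$$k=\left\lceil\sqrt{\ell/\log\ell}\,\right\rceil,\qquad h=\lceil2^{\ell/k}\rceil,\qquad r=\lceil8\ell\rceil.$$

Then $k\le\min\{\ell,\,2s/\log\ell\}$, $\ell/k\le s$, $r\le9\ell$ and $\log(4r)\le4\log\ell$. Consequently

$$2^\ell\le N\le2^{2\ell},\qquad D\le(2rh)^k\le(4r)^k2^\ell\le2^{\ell+8s}\le2^{7\ell},\qquad kd\le18\ell^22^s\le2^{4.5s}.$$

It follows that $4D\le2^r$, and so $\varepsilon\le4/N\le q/2$. Since $q2^\ell=8$, we also have

$$8kdD\,q\le64\cdot2^{12.5s}\le\Phi,\qquad L_0\le48(kd)^2+44\ell^2\le2^{11s}+2^{4s}\le\Phi.$$

Thus (3) gives $n\ge D$ and $L\ge L_0$, and $nL/(8kdD)\ge qnL/\Phi$. □

## 4 Lower Bounds

### 4.1 General Unreliable Cuts

**Theorem 8** *Assume (3). For every randomized algorithm that queries at most $T$ distinct points, there is an instance satisfying A1 and A2 on which it succeeds with probability at most*

$$T\,2^{-qnL/\Phi}.$$

*In this instance $\mathcal C$ is a cube, and each cut is drawn afresh from a distribution that depends only on the query point. The bound holds even if each query reveals this distribution and tells whether the point lies in $\mathcal C$.*

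**Proof.** Use the parameters of Corollary 7. For each $\mathbf t\in J^m$ define an oracle for $\mathcal C_{\mathbf t}$ as follows. If $\mathbf t\notin\mathcal E_x$, then $x\notin\mathcal C_{\mathbf t}$, because a strictly valid cut exists. The oracle then draws from $\mathcal D_x$. If $\mathbf t\in\mathcal E_x$, the oracle reports $x\in\mathcal C_{\mathbf t}$ when this is true, and otherwise returns the inward normal of a violated facet of the cube. This oracle satisfies A2.

Consider also a reference oracle that always reports $x\notin\mathcal C$ and uses $\mathcal D_x$. Run the algorithm against it, and let $X$ be the set of points queried. Draw $\mathbf t$ uniformly from $J^m$, independently of this run. Since $|X|\le T$,

$$\operatorname{Prob}\Big(\mathbf t\in\bigcup_{x\in X}\mathcal E_x\Big)\le T\,2^{-qnL/\Phi}.$$

Now run the algorithm against the oracle for $\mathcal C_{\mathbf t}$, using the same random choices. Outside the displayed event the two runs coincide, by induction on the queries, and no query lies in $\mathcal C_{\mathbf t}$. The success probability averaged over $\mathbf t$ is therefore at most $T\,2^{-qnL/\Phi}$. The same bound then holds for some $\mathbf t$. □

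**Corollary 9** *Under (3), the bounds (4) hold.*

**Proof.** The lower bound follows from Theorem 8. By (3) we have $qnL\ge\Phi\ge\ell$, so $\log(4nL)\le\ell+\log(qnL)\le2qnL$. The upper bound now follows from Proposition 1. □

### 4.2 Cuts from Unbiased Subgradient Estimates

A sampled subgradient has two properties that A2 does not mention: it is unbiased, and in [11] it is bounded. These properties do not help a method that keeps only the halfspace defined by each estimate, as the volumetric center method does.

**Theorem 10** *Assume (3). The instance in Theorem 8 can be chosen so that:*

*(i) $\mathcal C$ is the set of $\delta$-optimal solutions of $\min_{x\in\mathcal B}c(x)$, where $c(x)=\|x-z\|_\infty$ for some $z\in\mathcal B$;*

*(ii) the cut at $x$ is $-\bar g/\|\bar g\|_1$, where $E[\bar g]\in\partial c(x)$ and $0<\|\bar g\|\le1+8n/q$.*

*The algorithm is given the cut and its distribution, but not the length of $\bar g$.*

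**Proof.** Part (i) holds with $z=z(\mathbf t)$. Normalize all cuts in the proof of Theorem 8 to have $\|a\|_1=1$. Modify every oracle there, including the reference oracle, as follows. With probability $1-q/2$ it returns its original cut. Otherwise it returns a uniformly chosen element of $\{\pm e_1,\dots,\pm e_n\}$. The original error probability was at most $q/2$, so A2 still holds. The comparison of the two runs is unchanged.

It remains to assign lengths. Fix $\mathbf t$ and $x\notin\mathcal C_{\mathbf t}$. Let $\bar a$ be the mean of the original cut, take $g\in\partial c(x)$, and put $v\equiv g+(1-q/2)\bar a$. Then $\|v\|_\infty\le2$. When an original cut $a$ is returned, put $\bar g=-a$. When an added cut $-\sigma e_i$ is returned, where $\sigma=\pm1$, put

$$\bar g=\sigma\Big(1+\frac{4n}q\max\{\sigma v_i,0\}\Big)e_i.$$

Each added outcome has probability $q/(4n)$. Hence $E[\bar g]=-(1-q/2)\bar a+v=g$, and the bound on $\|\bar g\|$ is immediate. □

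Theorem 10 concerns a stochastic subgradient oracle. We do not claim that $\bar g$ is the subgradient of a convex integrand.

**Remark 1 (Computing Environment).** If the lengths in Theorem 10 are revealed, the stochastic subgradient method [12] finds a point of $\mathcal C$ with probability $1/2$ in $O(n^3q^{-2}4^L)$ calls. For fixed $q$ and $L\ge\Phi$ this is polynomial in $n$, whereas any use of the cuts alone takes exponentially many calls. Processors that exchange subgradient estimates can thus be exponentially more efficient than processors that exchange all their cuts.

**Remark 2 (Success Probability of One Run).** One run in Proposition 1 succeeds with probability at least $2^{-4qnL}$. Under (3), Theorem 8 shows that an algorithm visiting as many as $2^{qnL/(2\Phi)}$ points still has worst-case success probability at most $2^{-qnL/(2\Phi)}$. The exponential decay obtained by multiplying survival probabilities is therefore unavoidable in this range.

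**Remark 3 (The Condition on the Dimension).** The condition $n\ge\Phi/q$ is necessary up to a factor $O(\Phi)$, by the standard weighted majority argument. Start with the uniform probability measure on $\mathcal B$ as a weight. Query a centerpoint of the weight (see Section 5), and halve the weight on the excluded side. After $j$ cuts the total weight is at most $2^{-j/(2n+2)}$. If $i$ of the cuts are invalid, it is at least $2^{-nL-i}$. Failure after $j=4n(n+1)L$ queries thus requires $i\ge nL$. For $q\le1/(8n+8)$ this has probability at most $1/2$ by Markov's inequality, so $T(n,L,q)\le4n(n+1)L$.

## 5 Centerpoints of Conditional Distributions

The *depth* of a point $x$ for a probability measure is the infimum of the masses of the closed halfspaces that contain $x$. Every probability measure on $\mathbb R^n$ has a centerpoint, that is, a point of depth at least $1/(n+1)$ (Rado [14]). Our construction also answers a question that involves no oracle: how much mass can be kept if we condition on a set in order to reach a larger depth $q$?

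Let $\mathcal P_{n,L}$ be the class of probability measures with density at most $2^{nL}$ relative to the uniform probability measure on $\mathcal B$.

**Theorem 11** *(i) Let $0<q\le1/10$. For every $\mu\in\mathcal P_{n,L}$ there is a convex set $A$ with $\mu(A)\ge2^{-4qnL}$ such that $\mu(\cdot\mid A)$ has a point of depth at least $q$.*

*(ii) Assume (3). There is $\mu\in\mathcal P_{n,L}$ such that, for every Borel set $A$ with $\mu(A)\ge2^{-qnL/(2\Phi)}$, every point has depth less than $q$ for $\mu(\cdot\mid A)$.*

**Proof.** (i) Start with $A_0=\mathcal B$, and stop when the centroid of $A_j$ has depth at least $q$ for $\mu(\cdot\mid A_j)$. If it does not, some closed halfspace with the centroid on its boundary has conditional mass less than $q$. Intersect $A_j$ with the opposite closed halfspace to obtain $A_{j+1}$. By Grünbaum's theorem,

$$(1-q)^j\le\mu(A_j)\le2^{nL}(1-1/e)^j.$$

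For $j=2nL$ this would give $0.81^{nL}\le0.8^{nL}$. The process therefore stops earlier, with $\mu(A_j)\ge(1-q)^{2nL}\ge2^{-4qnL}$.

(ii) Use the parameters of Corollary 7. Draw $\mathbf t$ uniformly from $J^m$, and then draw $Z$ uniformly from $\mathcal C_{\mathbf t}$. The distribution $\mu$ of $Z$ belongs to $\mathcal P_{n,L}$. Fix $x$, and draw $a$ from $\mathcal D_x$ independently. Then

$$\operatorname{Prob}\big(Z\in A,\ a^T(Z-x)\le0\big)\le\frac q2\,\mu(A)+2^{-qnL/\Phi}.$$

Hence for some $a$ the halfspace $\{z\mid a^T(z-x)\le0\}$ has conditional mass at most $q/2+2^{-qnL/(2\Phi)}$. By (3), $qnL/(2\Phi)\ge\Phi/2\ge\ell$. This mass is therefore at most $q/2+q/8<q$. □

## 6 Conclusions

Suppose that all we know about a cut is that it is invalid with probability at most $q$. For $n\ge\Phi/q$ and $L\ge\Phi$, the convex feasibility problem then takes $2^{q^{1+o(1)}nL}$ oracle calls, and independent runs of an ordinary cutting plane method attain this bound. A polynomial guarantee based on validity alone thus requires sampling until each cut has error probability $n^{-1+o(1)}$. Combining less reliable cuts afterwards cannot replace that sampling.

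The factor $\Phi$ in (4) comes from balancing the degree of the polynomials against the number of their variables. We do not know whether a different family of targets removes it, or whether some algorithm improves the exponent of independent runs by an unbounded factor as $q\to0$.
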